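\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ep}{\epsilon}

\begin{document}
\title{Convergence of gradient descent by comparison\\ with a paraboloid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chatterjee showed that gradient flow and gradient descent converge exponentially fast to a zero of a nonnegative function $f$ if the Polyak--{\L}ojasiewicz inequality $|\nabla f|^2\ge\alpha f$ holds on a large enough ball about the starting point. The known proofs combine two arguments: Polyak's, for the values of $f$, and {\L}ojasiewicz's, which bounds the length of the trajectory by means of $\sqrt f$. We show that the first is enough. Applied to the smooth function $f(x)-\frac\alpha4|x-z|^2$, it gives the confinement of the trajectory, its convergence and the rate, with the original constants and step sizes. The proof uses neither $\sqrt f$ nor lengths, and needs no separate case for trajectories that reach a zero. We include the deduction of Chatterjee's theorems on neural networks.
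\end{abstract}

\section{A short proof of the convergence criterion}\label{introsec}

\subsection{Background}
Gradient descent with step size $\eta>0$ for a function $f:\rr^p\to[0,\infty)$ is the recursion
\begin{equation}\label{gd}
x_{k+1}=x_k-\eta\nabla f(x_k).
\end{equation}
Its counterpart in continuous time is the gradient flow
\begin{equation}\label{gf}
\phi'(t)=-\nabla f(\phi(t)),\qquad \phi(0)=x_0.
\end{equation}
Suppose that $f$ satisfies the Polyak--{\L}ojasiewicz (PL) inequality $|\nabla f|^2\ge\alpha f$. Then $\frac{d}{dt}f\le-\alpha f$ along the flow, so the values of $f$ decay exponentially. We call this observation, together with its discrete version, \emph{Polyak's argument}~\cite{polyak}; see~\cite{kns,kns26} for its history and uses.

For neural networks the PL inequality is typically known only near $x_0$, so one must also show that the trajectory stays there. Bounding each step and summing a geometric series achieves this, but in a ball whose radius involves the Lipschitz constant of $\nabla f$~\cite{lzb}. Oymak and Soltanolkotabi~\cite[Theorem~5.2]{os} obtained a radius depending only on $f(x_0)$ and $\alpha$. Chatterjee~\cite{chatterjee} proved that any radius larger than $2\sqrt{f(x_0)/\alpha}$ will do, and applied this criterion to networks of fixed width.

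The shortest earlier route to the criterion that we know is \emph{{\L}ojasiewicz's argument}~\cite{loj}, in which the distance travelled is charged to the decrease of $\sqrt f$. It appears for flows in~\cite{ov,bdlm,kns} and, very concisely, in~\cite[Proposition~2.7]{chewi}. It appears for discrete schemes in~\cite{ama,abs,os,rb}. Dello Schiavo, Maas and Pedrotti~\cite{dmp} use it to reprove Chatterjee's theorem on flows and extend it to metric spaces. The proof in~\cite{chatterjee} is a variant with an additional Cauchy--Schwarz step.

This note gives a proof that does without {\L}ojasiewicz's argument. All four theorems below are Chatterjee's. Our contribution is the proof of the first two.

\subsection{Main results}
Fix a nonnegative $C^2$ function $f$ on $\rr^p$, a point $x_0$ and a radius $r>0$. Write $B(x,r)$ for closed Euclidean balls, and put
\[
B:=B(x_0,r),\qquad
\alpha:=\inf\biggl\{\frac{|\nabla f(x)|^2}{f(x)}:x\in B,\ f(x)>0\biggr\},
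\]
where $\inf\emptyset=\infty$. The criterion is
\begin{equation}\label{crit}
4f(x_0)<r^2\alpha.
\end{equation}
If $f(x_0)=0$, then $x_0$ is a minimizer, $\nabla f(x_0)=0$, and neither dynamics moves. We therefore assume that $f(x_0)>0$. Under~\eqref{crit} we then have $0<\alpha<\infty$, the inequality $|\nabla f|^2\ge\alpha f$ holds on all of $B$, and
\[
\rho:=\sqrt{\frac{4f(x_0)}{r^2\alpha}}\in(0,1).
\]
The result for the flow is proved in \S\ref{flowproof}.

\begin{thm}[{\cite[Theorem~1.1]{chatterjee}}]\label{flowthm}
Under~\eqref{crit}, equation~\eqref{gf} has exactly one solution on $[0,\infty)$. The solution never leaves $B$ and tends to a zero $x^*\in B$ of $f$. For all $t\ge0$,
\[
|\phi(t)-x^*|\le re^{-\alpha t/2}\qquad\text{and}\qquad f(\phi(t))\le e^{-\alpha t}f(x_0).
\]
\end{thm}

The result for gradient descent, proved in \S\ref{gdproof}, involves the constants
\[
L_1:=\sup_{B(x_0,r)}\max_i|\partial_if|,\qquad
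L_2:=\sup_{B(x_0,2r)}\max_{i,j}|\partial_i\partial_jf|.
\]

\begin{thm}[{\cite[Theorem~1.2]{chatterjee}}]\label{gdthm}
Under~\eqref{crit}, let $0<\ep<1-\rho$, and let $\eta>0$ satisfy
\begin{equation}\label{step}
\eta L_1\sqrt p\le r\qquad\text{and}\qquad \eta L_2p\le2\ep.
\end{equation}
Put $\kappa:=\min\{1,(1-\ep)\alpha\eta\}$. Then the sequence~\eqref{gd} never leaves $B$ and tends to a zero $x^*\in B$ of $f$. For all $k\ge0$,
\[
|x_k-x^*|\le(1-\kappa)^{k/2}r\qquad\text{and}\qquad f(x_k)\le(1-\kappa)^kf(x_0).
\]
\end{thm}

\subsection{How the paraboloid will be used}\label{idea}
The paraboloid $q(x)=\frac\alpha4|x-z|^2$ satisfies the PL inequality with equality: $|\nabla q|^2=\alpha q$. Since $a\cdot(a-b)\ge\frac12(|a|^2-|b|^2)$ for any two vectors, along the flow in $B$ we have
\[
\frac{d}{dt}(f-q)=-\nabla f\cdot(\nabla f-\nabla q)
\le-\frac12\bigl(|\nabla f|^2-|\nabla q|^2\bigr)\le-\frac\alpha2(f-q).
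\]
So $f-q$, once negative, stays negative. But its value at $z$ is $f(z)\ge0$. Hence \emph{the flow can travel within $B$ from $x$ to $z$ only if $\frac\alpha4|x-z|^2\le f(x)$}. With $x=x_0$ this confines the flow, and with $x=\phi(s)$ it gives convergence and the rate. The same computation works for gradient descent, because $q$ lies above its tangent planes.

{\L}ojasiewicz's argument is itself short, so we say exactly what is saved.
\begin{itemize}
\item \emph{There is one mechanism in place of two.} Values and positions are both controlled by Polyak's argument, applied to $f$ and to $f-q$. No desingularizing function is introduced.
\item \emph{Nothing is singular.} The earlier proofs divide by $\sqrt f$, so they must either treat trajectories that reach a zero separately or prove that there are none. For the flow this is done with an extra stopping time and a stationarity lemma; see \cite[\S A.1]{chatterjee} and \cite[\S3]{dmp}. Here $f-q$ is $C^2$ everywhere and we divide only by constants.
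\item \emph{No steps are added up.} The distance between two points of the trajectory is read off from the sign of $f-q$, without a length integral or a telescoping sum.
\end{itemize}

We do not know of an earlier appearance of this comparison, but it has relatives. Lyapunov functions that mix $f$ with a squared distance are standard in convex optimization, where the squared distance to a minimizer is \emph{added} to $f$; see \cite[\S2]{chewi}. Quadratic test functions also underlie the Hamilton--Jacobi proof, by Bobkov, Gentil and Ledoux~\cite{bgl}, of the theorem of Otto and Villani~\cite{ov}, which is an analogue for probability measures of the bound displayed in italics above.

\section{Application to neural networks}\label{deepsec}
For completeness we derive the two theorems on networks in~\cite{chatterjee}. The verification of~\eqref{crit} follows that paper, except that we bound the gradient directly instead of forming the tangent kernel.

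\subsection{The network and the data}
Fix a depth $L\ge2$ and dimensions $d_0,\dots,d_L$ with $d_L=1$. A parameter $w=(W_1,b_1,\dots,W_L,b_L)\in\rr^p$ consists of matrices $W_\ell\in\rr^{d_\ell\times d_{\ell-1}}$ and biases $b_\ell\in\rr^{d_\ell}$. The activations $\sigma_1,\dots,\sigma_{L-1}$ are $C^2$ functions on $\rr$ with $\sigma_\ell(0)=0$ and $\sigma_\ell'>0$, applied coordinatewise. On an input $x\in\rr^{d_0}$ the network computes
\[
g_1=W_1x+b_1,\qquad g_\ell=W_\ell\,\sigma_{\ell-1}(g_{\ell-1})+b_\ell\quad(2\le\ell\le L),
\]
and returns $F(x,w):=g_L$. For linearly independent inputs $x_1,\dots,x_n$ and real labels $y_1,\dots,y_n$, the loss is the $C^2$ function
\[
S(w):=\frac1n\sum_{i=1}^n(F(x_i,w)-y_i)^2.
\]
Let $X$ be the matrix with columns $x_i$, and let $\lambda_X>0$ and $\Lambda_X$ be the least and greatest eigenvalues of $X^TX/n$. With empty products equal to $1$, put
\[
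R_X:=\max_i|x_i|,\qquad Y_2:=\frac1n\sum_{i=1}^ny_i^2,\qquad P:=\prod_{\ell=2}^{L-1}d_\ell.
\]

\subsection{Results for feedforward networks}
Call $w_0$ a \emph{positive initialization} if $W_1$ and all biases vanish and $W_2,\dots,W_{L-1}$ have strictly positive entries. Let $\delta$ and $K$ be the least and greatest of these entries, with $\delta=K=1$ if $L=2$. Set $r:=\delta/2$ and
\begin{gather*}
a_1:=r(R_X+1),\qquad
a_\ell:=(K+r)d_{\ell-1}\max_{|u|\le a_{\ell-1}}|\sigma_{\ell-1}(u)|+r\quad(2\le\ell<L),\\
C:=\prod_{\ell=1}^{L-1}\min_{|u|\le a_\ell}\sigma_\ell'(u),\qquad
A_0:=r+1+\frac{2}{r^{L-1}PC}\sqrt{\frac{Y_2}{\lambda_Xd_1}}.
\end{gather*}
The next theorem is proved in \S\ref{deepproof}.

\begin{thm}[{\cite[Theorem~2.1]{chatterjee}}]\label{deepthm}
Let $w_0$ be a positive initialization in which no entry of $W_L$ is below $A_0$. Then the gradient flow of $S$ from $w_0$ tends to a zero of $S$. So does gradient descent, for all step sizes up to some $\eta_0(w_0)>0$.
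\end{thm}

For the last theorem, proved in \S\ref{randomproof}, suppose also that $0<C_1\le\sigma_\ell'\le C_2<\infty$ on $\rr$ for each $\ell<L$. Put
\[
a:=4\lambda_Xd_1C_1^{2L-2}P^2,\qquad
\beta:=\sqrt{\frac{\lambda_X}{8\Lambda_X}}\Bigl(\frac{C_1}{3C_2}\Bigr)^{L-1},
\]
and fix $c>0$ and $M\ge1$ with $aM^{2L}\ge32Y_2$.

\begin{thm}[{\cite[Theorem~2.8]{chatterjee}}]\label{randomthm}
Let $w_0$ have zero biases and independent weights, those in $W_\ell$ having law $\mathcal N(0,c/d_{\ell-1})$. Let $E$ be the event that $W_1$ has Frobenius norm at most $\beta M$ and all entries of $W_2,\dots,W_L$ lie in $[2M,3M]$. Then $\mathbb P(E)>0$. On $E$, the gradient flow of $S$ from $w_0$ tends to a zero of $S$. So does gradient descent, for all step sizes up to a nonrandom $\eta_0>0$.
\end{thm}

\begin{thebibliography}{99}\small

\bibitem{ama} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16:531--547, 2005.

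\bibitem{abs} H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.}, 137:91--129, 2013.

\bibitem{bgl} S. G. Bobkov, I. Gentil and M. Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.}, 80:669--696, 2001.

\bibitem{bdlm} J. Bolte, A. Daniilidis, O. Ley and L. Mazet. Characterizations of {\L}ojasiewicz inequalities: subgradient flows, talweg, convexity. \emph{Trans. Amer. Math. Soc.}, 362:3319--3363, 2010.

\bibitem{chatterjee} S. Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462, 2022. Numbering follows the version dated September 21, 2026.

\bibitem{chewi} S. Chewi. Lectures on optimization. arXiv:2605.07006, 2026.

\bibitem{dmp} L. Dello Schiavo, J. Maas and F. Pedrotti. Local conditions for global convergence of gradient flows and proximal point sequences in metric spaces. arXiv:2304.05239, 2023.

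\bibitem{hartman} P. Hartman. \emph{Ordinary Differential Equations}. Second edition, SIAM, 2002.

\bibitem{kns} H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. arXiv:1608.04636, 2016.

\bibitem{kns26} H. Karimi, J. Nutini and M. Schmidt. The Polyak--{\L}ojasiewicz paper: a 10-year retrospective. arXiv:2611.17745, 2026.

\bibitem{lzb} C. Liu, L. Zhu and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. arXiv:2003.00307, 2020.

\bibitem{loj} S. {\L}ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}, pages 87--89. CNRS, 1963.

\bibitem{ov} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173:361--400, 2000.

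\bibitem{os} S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? arXiv:1812.10004, 2018.

\bibitem{polyak} B. T. Polyak. Gradient methods for minimizing functionals. \emph{Zh. Vychisl. Mat. Mat. Fiz.}, 3:643--653, 1963.

\bibitem{rb} Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096, 2023.

\end{thebibliography}

\appendix
\refstepcounter{section}
\section*{Appendix}

\subsection{Proof of Theorem \ref{flowthm}}\label{flowproof}
One lemma serves both main theorems. It has a parameter $\theta>0$, which will be $1$ for the flow and $1-\ep$ for gradient descent. For $z\in\rr^p$, let
\[
q_z(x):=\frac{\theta^2\alpha}{4}|x-z|^2,\qquad V_z:=f-q_z.
\]

\begin{lmm}\label{key}
On $B$ we have $\theta|\nabla f|^2-\nabla f\cdot\nabla q_z\ge\frac12\theta\alpha V_z$.
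\end{lmm}
\begin{proof}
Since $|\nabla q_z|^2=\theta^2\alpha q_z$,
\[
\nabla f\cdot\nabla q_z\le\frac\theta2|\nabla f|^2+\frac1{2\theta}|\nabla q_z|^2
=\frac\theta2\bigl(|\nabla f|^2+\alpha q_z\bigr).
\]
Subtract this from $\theta|\nabla f|^2$ and use $|\nabla f|^2\ge\alpha f$.
\end{proof}

We use the basic existence theorem for ordinary differential equations \cite[Chapter~II]{hartman}: a $C^1$ vector field on an open set $U$ has a unique maximal solution $[0,T)\to U$ from each starting point, and $T=\infty$ if this solution stays in a compact subset of $U$. With $U=\rr^p$, this already gives the uniqueness in Theorem~\ref{flowthm}.

\begin{proof}[Proof of Theorem~\ref{flowthm}]
Let $\theta=1$, let $U$ be the interior of $B$, and let $\phi:[0,T)\to U$ be the maximal solution of~\eqref{gf} in $U$. By the chain rule, the PL inequality and Lemma~\ref{key},
\[
\frac{d}{dt}f(\phi(t))\le-\alpha f(\phi(t)),\qquad
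\frac{d}{dt}V_z(\phi(t))\le-\frac\alpha2V_z(\phi(t))
\]
for each fixed $z$. So $e^{\alpha t}f(\phi(t))$ and $e^{\alpha t/2}V_z(\phi(t))$ are nonincreasing. Given $0\le s\le t<T$, choose $z=\phi(t)$. Then $V_z(\phi(t))=f(z)\ge0$, hence $V_z(\phi(s))\ge0$, and therefore
\begin{equation}\label{flowbound}
|\phi(t)-\phi(s)|^2\le\frac4\alpha f(\phi(s))\le\rho^2r^2e^{-\alpha s}.
\end{equation}
The case $s=0$ keeps $\phi$ in the compact set $B(x_0,\rho r)\subset U$, so $T=\infty$. By~\eqref{flowbound} and Cauchy's criterion, $\phi$ has a limit $x^*\in B$, and letting $t\to\infty$ gives $|\phi(s)-x^*|\le re^{-\alpha s/2}$. Finally, $f(\phi(t))\le e^{-\alpha t}f(x_0)$ forces $f(x^*)=0$.
\end{proof}

\subsection{Proof of Theorem \ref{gdthm}}\label{gdproof}
Let $\theta=1-\ep$, so that $\rho<\theta$. For $x\in B$ write $x^+:=x-\eta\nabla f(x)$. By~\eqref{step}, the segment from $x$ to $x^+$ lies in $B(x_0,2r)$, where the Hessian of $f$ has norm at most $pL_2\le2\ep/\eta$. Taylor's formula for $f$ and the convexity of $q_z$ give
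\[
f(x^+)\le f(x)-\theta\eta|\nabla f(x)|^2,\qquad
q_z(x^+)\ge q_z(x)-\eta\nabla f(x)\cdot\nabla q_z(x).
\]
So, by the PL inequality and Lemma~\ref{key},
\begin{equation}\label{onestep}
f(x^+)\le(1-\theta\alpha\eta)f(x),\qquad
V_z(x^+)\le\bigl(1-\tfrac12\theta\alpha\eta\bigr)V_z(x).
\end{equation}
Since $f(x_0)>0$ and $f(x_1)\ge0$, the first inequality shows that $\theta\alpha\eta\le1$. Thus $\kappa=\theta\alpha\eta$, and the factor in the second inequality is positive.

Suppose that $x_0,\dots,x_{k-1}\in B$, and choose $z=x_k$. Then $V_z(x_k)=f(z)\ge0$, hence $V_z(x_j)\ge0$ for all $j\le k$ by~\eqref{onestep}, and therefore
\begin{equation}\label{gdbound}
|x_k-x_j|^2\le\frac{4}{\theta^2\alpha}f(x_j)
\le\frac{4}{\theta^2\alpha}(1-\kappa)^jf(x_0)\le(1-\kappa)^jr^2.
\end{equation}
The case $j=0$ gives $x_k\in B$. By induction, all iterates lie in $B$ and~\eqref{gdbound} holds for all $j\le k$. So the iterates have a limit $x^*\in B$, and letting $k\to\infty$ gives $|x_j-x^*|\le(1-\kappa)^{j/2}r$. Finally, $f(x_j)\le(1-\kappa)^jf(x_0)$ forces $f(x^*)=0$.\qed

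\begin{rmk}[The length bound is not lost]
The theorems make no claim about length, but {\L}ojasiewicz's estimate follows from the above. The set $\{z:V_z(x)\ge0\}$ is the closed ball about $x$ of radius $R(x):=\frac2\theta\sqrt{f(x)/\alpha}$. Since $V_z$ stays negative once it is negative, these balls are nested along the trajectory. Hence $|x-y|\le R(x)-R(y)$ whenever $y$ comes after $x$, and the whole trajectory has length at most $R(x_0)$.
\end{rmk}

\subsection{Proof of Theorem \ref{deepthm}}\label{deepproof}
From now on, $\alpha$, $\rho$, $L_1$ and $L_2$ refer to the function $S$ and the center $w_0$.

\begin{lmm}\label{netlmm}
Let $m_2,\dots,m_L$ and $c_1,\dots,c_{L-1}$ be positive. Suppose that at the parameter $w$ all entries of $W_\ell$ are at least $m_\ell$ for $\ell\ge2$, and all coordinates of $\sigma_\ell'(g_\ell)$ are at least $c_\ell$ for $\ell<L$ and every input $x_i$. Then
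\[
|\nabla S(w)|^2\ge4\lambda_Xd_1h^2S(w),\qquad\text{where }h:=P\,m_2\cdots m_L\,c_1\cdots c_{L-1}.
\]
\end{lmm}
\begin{proof}
Let $h_{si}$ be the derivative of $F(x_i,w)$ with respect to the $s$th coordinate of $g_1$. The chain rule writes it as a sum over the $P$ paths from that unit to the output. Each path contributes the product of the weights and slopes along it, so $h_{si}\ge h$. With $e_i:=F(x_i,w)-y_i$, the gradient of $S$ in the $s$th row of $W_1$ is $\frac2n\sum_ie_ih_{si}x_i$. Since $|Xv|^2\ge n\lambda_X|v|^2$ for all $v\in\rr^n$, its squared norm is at least
\[
\frac{4\lambda_X}{n}\sum_ie_i^2h_{si}^2\ge4\lambda_Xh^2S(w).
\]
Now sum over the $d_1$ rows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{deepthm}]
At $w_0$ every $g_\ell$ vanishes, so $S(w_0)=Y_2$. We may assume that $Y_2>0$, since otherwise $w_0$ is a stationary zero. On $B(w_0,r)$, the rows of $W_1$ and the biases have norm at most $r$, the entries of $W_2,\dots,W_{L-1}$ lie in $[r,K+r]$, and those of $W_L$ are at least $A_0-r$. By induction on $\ell<L$, the coordinates of $g_\ell$ lie in $[-a_\ell,a_\ell]$ for every input $x_i$. So Lemma~\ref{netlmm} applies throughout this ball with $h=(A_0-r)r^{L-2}PC$, and the choice of $A_0$ gives
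\[
r^2\alpha\ge4\lambda_Xd_1(A_0-r)^2r^{2L-2}(PC)^2>16Y_2.
\]
Thus~\eqref{crit} holds with $\rho<1/2$. Apply Theorems~\ref{flowthm} and~\ref{gdthm} with $\ep=1/4$, taking for $\eta_0(w_0)$ the largest step size allowed by~\eqref{step}.
\end{proof}

\subsection{Proof of Theorem \ref{randomthm}}\label{randomproof}
The event $E$ places the weights in a compact set with nonempty interior. Their joint density is everywhere positive, so $\mathbb P(E)>0$.

Suppose that $E$ occurs, and take $r=M$. On $B(w_0,M)$ all entries of $W_2,\dots,W_L$ are at least $M$, so Lemma~\ref{netlmm} gives $\alpha\ge aM^{2L-2}$. At $w_0$ the biases vanish and $\|W_\ell\|_F\le3M\sqrt{d_\ell d_{\ell-1}}$ for $\ell\ge2$. Together with $|\sigma_\ell(u)|\le C_2|u|$, this yields
\[
|F(x_i,w_0)|\le(3C_2M)^{L-1}\sqrt{d_1}\,P\,|W_1x_i|.
\]
Since $\frac1n\sum_i|W_1x_i|^2\le\Lambda_X\|W_1\|_F^2\le\Lambda_X\beta^2M^2$, the definitions of $a$ and $\beta$ give $\frac1n\sum_iF(x_i,w_0)^2\le aM^{2L}/32$. The same bound holds for $Y_2$, so
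\[
4S(w_0)\le8Y_2+\frac8n\sum_iF(x_i,w_0)^2\le\frac12aM^{2L}\le\frac12M^2\alpha.
\]
Thus either $w_0$ is a stationary zero of $S$, or~\eqref{crit} holds with $\rho\le1/\sqrt2<3/4$ and Theorems~\ref{flowthm} and~\ref{gdthm} apply with $\ep=1/4$. The balls $B(w_0,2M)$ arising on $E$ all lie in one compact set. Hence $L_1$ and $L_2$ have nonrandom upper bounds, and a single $\eta_0>0$ satisfies~\eqref{step} on all of $E$.\qed

\end{document}
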